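# Learning Stabilizing and Globally Optimal Decentralized Controllers for Arbitrary Information Structures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Discounted policy gradient methods stabilize an unknown linear system when one controller sees the whole state. We extend this guarantee to every information structure. Suppose that some decentralized controller, possibly nonlinear and time-varying, has finite quadratic cost. We show that stations which know no model and exchange no messages learn a stabilizing linear periodic controller from a number of simulations that is polynomial in the optimal decentralized cost and the size of the problem data. If the scalar cost of each simulation is announced, polynomially many further simulations yield a controller within a factor $1+\epsilon$ of the optimum over all decentralized controllers. Neither quadratic invariance nor connectivity is assumed, and unstable fixed modes are allowed. The results concern noise-free measurements, which let the stations signal through the plant. We also show that over time-invariant controllers of any order, the discounted method can be trapped at a strict local minimum.**

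***Index Terms*—Decentralized control, fixed modes, linear quadratic regulator, model-free control, periodic feedback, policy gradient method.**

## I. Introduction

Policy gradient methods solve the linear quadratic regulator (LQR) problem without a model, provided that they start from a stabilizing gain [1], [2]. Such a gain can itself be learned by discounting the cost and then removing the discount gradually [3], [4]. Using the damping of [5], Ozaslan, Mohammadi, and Jovanović [6] established this for continuous-time state feedback, with an iteration count polynomial in the optimal cost. They named output feedback and structured synthesis among the problems that motivate the method.

These problems have resisted the approach. Stabilization by a constant output-feedback gain is NP-hard [7], [8]. The guarantee for the discounted method in [9] depends on a uniform bound on the cost of all approximately stationary gains. Global results for structured policies, such as [10], rest on quadratic invariance [11] or related properties. Switching controllers handle general plants, but do so by exhaustive search [12]. To our knowledge, no model-free method with a polynomial bound covers an arbitrary information structure.

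In this letter, we give such a method by changing the policy class. Each station briefly closes its loop with random gains, records its own output, and whitens the record. We establish three results.

1. If the optimal decentralized cost $J^\star$ is finite, stations that run the discounted method on these records stabilize the plant without exchanging messages. The number of simulations is polynomial in $J^\star$ (Theorem 1).
2. A subsequent convex policy search attains cost $(1+\epsilon)J^\star$ with polynomially many simulations. Moreover, $J^\star$ is determined by one Riccati equation for every information structure (Theorem 2).
3. Memory alone does not suffice. On a plant with three stations, the discounted method is trapped for time-invariant controllers of every order (Proposition 1).

Our approach builds on classical ideas for known plants. Fixed modes limit time-invariant decentralized control [13]. Time-varying controllers can signal through the plant [14]–[16] and are limited only by quotient fixed modes [17]. In particular, Anderson and Moore [16] used time-varying gains to make a plant observable from one station, and fast output sampling appears in [18]. The closest earlier work is that of Miller and Davison [19]. They showed that periodic decentralized controllers, designed from the model, approach the centralized LQR cost when the plant is minimal and strongly connected. Our lower bound on $J^\star$ uses the projection argument of partially nested teams [20], and treating the closed-loop response as a state is akin to the vectorization in [11].

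The new step is a reduction that needs no model. Random gains and whitening give stations with the same information identical coordinates, however weak the signaling paths are. Learning then splits into independent state-feedback problems whose optimal costs are bounded in terms of $J^\star$.

Section II states the problem and Section III describes the algorithm. Section IV contains the guarantees, Section V gives the time-invariant example, and Section VI concludes. The lemmas are proved in the appendices.

*Notation:* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the smallest singular value is $\underline\sigma(\cdot)$, and $Y^+$ is the pseudoinverse of $Y$.

## II. Problem Formulation

We consider a plant with $\nu$ stations,

$$\dot x=Ax+\sum_{i=1}^{\nu}B_iu_i,\qquad y_i=C_ix, \tag{1}$$

where $x\in\mathbb R^n$. The stacked input and output have dimensions $m$ and $p$, and the corresponding matrices are $B$ and $C$. Stations may share measurements, so any sparsity pattern is obtained by taking one station per input.

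A *decentralized controller* is a collection of causal maps $y_i(\cdot)\mapsto u_i(\cdot)$. We require only well-posedness: closing the loop at any subset of the stations gives a unique solution, measurable in the initial state.

*Assumption 1:* The plant can be simulated from rest and from each column of a fixed matrix $X_0\in\mathbb R^{n\times N}$ with $\Omega:=X_0X_0^T\succ0$. The stations share a clock and the design parameters. Each knows $n$, $m$, and which entries of $u$ are its own. None knows $A$, $B$, $C$, or $X_0$.

For example, $X_0$ may hold the sampled initial conditions of [6], scaled by $N^{-1/2}$. We use state coordinates in which $\Omega=I$. Given $Q,R\succ0$, the cost of a controller is

$$J=\mathbb E\int_0^\infty\big(x^TQx+u^TRu\big)\,\mathrm dt, \tag{2}$$

where $x(0)$ is standard Gaussian. For a linear controller, $J$ is the sum of the costs from the columns of $X_0$. Let $J^\star$ be the infimum of $J$ over all decentralized controllers.

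Write $j\to i$ if $C_iA^kB_j\ne0$ for some $k\ge0$. Let $\mathcal U_i$ consist of $i$ and all stations with a directed path to $i$, and set

$$\mathcal N_i:=\bigcap_{j\in\mathcal U_i}\ \bigcap_{k\ge0}\ker C_jA^k .$$

The analysis uses the following objects, none of which is given to the stations.

- $\Pi_i$ is the orthogonal projection onto $\mathcal N_i^\perp$.
- The *class* of $i$ is $[i]:=\{j:\mathcal N_j=\mathcal N_i\}$.
- $\mathcal T_i$ is the smallest $A$-invariant subspace containing $\mathcal N_i$ and the ranges of $B_j$ for $j\in[i]$.
- $\mathcal M$ is the space of $M\in\mathbb R^{m\times n}$ whose row blocks satisfy $M_i\mathcal N_i=0$.
- $\mathfrak A$ is the matrix algebra generated by $I$, $A$, and all $BM$ with $M\in\mathcal M$.

Let the columns of $V_i$ be an orthonormal basis of $\mathcal T_i\cap\mathcal N_i^\perp$. Set $\hat A_i:=V_i^TAV_i$, and let $\hat B_i$ be $V_i^TB$ with the columns of stations outside $[i]$ replaced by zeros.

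*Lemma 1:* For every station $i$, the following hold.

(i) The subspaces $\mathcal N_i\subseteq\mathcal T_i$ are invariant under $\mathfrak A$. Hence $Z\mapsto V_i^TZV_i$, the induced action on $\mathcal T_i/\mathcal N_i$, is multiplicative on $\mathfrak A$.

(ii) For $M\in\mathcal M$, we have $V_i^TBMV_i=\hat B_iMV_i$.

(iii) Every subspace of $\ker C_i$ that is invariant under $A$ and all matrices $B_jK_jC_j$ lies in $\mathcal N_i$.

*Proof:* See Appendix A. ∎

To each class we attach a discounted state-feedback cost. Dropping the index $i$, let $F:=\hat A-\alpha I-\hat BL$ and

$$f_\alpha(L):=\operatorname{tr}P,\qquad F^TP+PF+I+L^TL=0, \tag{3}$$

with $f_\alpha(L)=\infty$ if $F$ is not Hurwitz.

## III. Algorithm

The controller has period $h<1$. Each period starts with a *sensing phase* of length $h^2$, divided into $n^2$ segments of length $\delta=h^2/n^2$. In segment $l$, station $i$ applies $u_i=-K_i^ly_i$. The entries of these gains are independent and uniform on $[-1,1]$. They are drawn once and reused in every period.

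Station $i$ samples $y_i$ at the start of each segment. Its record in period $k$ is therefore $\mathcal O_ix(kh)$ for an unknown matrix $\mathcal O_i$. For the remainder of the period it holds a constant input.

Calibration has two steps.

*Whitening.* The sensing phase is run from each column of $X_0$. Station $i$ collects $Y_i=\mathcal O_iX_0$, sets $d_i:=\operatorname{rank}Y_i$, and defines its feature vector

$$z_i(k):=Y_i^+\,\mathcal O_ix(kh). \tag{4}$$

*Probing.* For each $d,l\in\{1,\dots,n\}$ and each scalar input, one simulation is run from rest. The owner $j$ of that input sets it to one for time $l\delta$ if $d_j=d$, and leaves it at zero otherwise. A sensing phase follows. Station $i$ keeps the feature vectors from the runs with $d=d_i$. It applies Gram–Schmidt to them in order, discarding dependent vectors, to obtain a matrix $W_i$ with orthonormal columns.

Station $i$ now acts as if it controlled all $m$ inputs. It stores a gain $L_i$ with $m$ rows, computes $-L_iW_i^Tz_i(k)$, and holds its own entries of this vector. If $W_i$ is empty, it holds zero and does not learn.

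A cost evaluation consists of $N$ simulations of length $\tau$, one from each column of $X_0$. Let $Z_i(k)$ collect the resulting vectors $z_i(k)$ as columns, and let $\Xi_i(k):=W_i^TZ_i(k)W_i$. From its own data, station $i$ computes

$$\bar f_\alpha(L_i):=h\sum_{0\le kh<\tau}e^{-2\alpha kh}\big(\|\Xi_i(k)\|_F^2+\|L_i\Xi_i(k)\|_F^2\big). \tag{5}$$

All stations run Algorithm 1 simultaneously, each with its own $\alpha$. Every batch of $N$ simulations answers one query for each station, and a station that has finished keeps its final gain. Steps 2–7 follow the scheme of [6] with a constant decrement.

---

**Algorithm 1** Decentralized Stabilization at One Station

**Input:** Period $h$, simulation time $\tau$, threshold $b$, initial discount $\alpha_0$, step size $\eta$, radius $r$.

1. Draw the sensing gains and calibrate.
2. Set $\alpha\leftarrow\alpha_0$ and $L\leftarrow0$.
3. **while** $\alpha>0$ **do**
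4. &emsp;Set $\alpha\leftarrow\max\{\alpha-1/(4b),\,0\}$.
5. &emsp;**while** $\bar f_\alpha(L)>7b/8$ **do**
6. &emsp;&emsp;Form $g$ by entrywise central differences of $\bar f_\alpha$ with radius $r$, and set $L\leftarrow L-\eta g$.
7. **end** both loops.

**Output:** Gain $L$.

---

## IV. Theoretical Guarantees

Let $\sigma:=\min\{\underline\sigma(Q),\underline\sigma(R)\}$. Let $\kappa$ be an upper bound on $n$, $m$, $p$, $1/\sigma$, and the norms of $A,B,C,Q,R$. We write $\mathrm{poly}$ for a universal polynomial in $\kappa$ and $b$, which may change between occurrences.

### A. Main Results

*Theorem 1:* Suppose that $J^\star<\infty$, and let $b\ge\max\{1,2J^\star/\sigma\}$ and $\alpha_0=2\kappa$. There are choices $r,\eta=1/\mathrm{poly}$ and $\tau=\mathrm{poly}$ such that, for every $h\le1/\mathrm{poly}$, the following holds with probability one. Every station stops after at most $\lceil8\kappa b\rceil$ discount updates, and at most $N\cdot\mathrm{poly}$ simulations are used in total. The resulting closed loop is exponentially stable, and its transition matrix $\Psi$ over one period has spectral radius at most $e^{-h/(16b)}$.

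The hypothesis $J^\star<\infty$ is necessary, since the returned controller has finite cost. It holds for every plant whose fixed modes lie in the open left half-plane [13], and also for some plants that no time-invariant decentralized controller stabilizes [16].

To optimize performance, station $i$ adds $G_i(k)z_i(0)$ to its held input in the periods $k<\bar k$. Let $\tilde J(G)$ be the cost (2) of this controller, truncated at time $2\bar kh$. For $\Phi_0\in\mathfrak A$, define

$$J_c(\Phi_0):=\inf\int_0^\infty\operatorname{tr}\big(\Phi^TQ\Phi+M^TRM\big)\,\mathrm dt, \tag{6}$$

subject to $\dot\Phi=A\Phi+BM$, $\Phi(0)=\Phi_0$, and $M(t)\in\mathcal M$. This is an ordinary LQR problem with state space $\mathfrak A$, whose dimension is at most $n^2$.

*Theorem 2:* In the setting of Theorem 1, let $0<\epsilon\le1$. There are choices $h=\epsilon/\mathrm{poly}$ and $\bar k\le\mathrm{poly}\cdot\epsilon^{-1}\log(2/\epsilon)$ for which $\tilde J$ is a convex quadratic function and each of its minimizers gives an exponentially stabilizing controller with

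$$J\le(1+\epsilon)J^\star .$$

If the cost of each simulation is announced to the stations, they find a minimizer using $\mathrm{poly}\cdot N^3\bar k^2$ simulations. Moreover, $J^\star=J_c(I)$.

*Remark 1:* If the graph of stations is strongly connected and $(C,A)$ is observable, then every $\mathcal N_i$ is zero and $J_c(I)$ is the centralized optimal cost. Theorem 2 then gives the conclusion of [19] without a model.

*Remark 2:* The bounds contain no measure of observability or of the strength of signaling paths, because whitening cancels these exactly. The price is that $\|Y_i^+\|$ can be very large, so the controller can be highly sensitive to measurement errors. Both theorems use exact measurements and arithmetic. With measurement noise, linear controllers need not even be optimal [21]. As in [6], the choice of parameters requires an upper bound on $J^\star$.

### B. Technical Lemmas

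The first lemma bounds what any decentralized controller can achieve.

*Lemma 2:* We have $J_c(I)\le J^\star$, and $\min_Lf_0(L)\le J^\star/\sigma$ for every class.

*Proof:* See Appendix B. ∎

The next lemma shows that calibration gives each class common coordinates.

*Lemma 3:* Let $h\le1/\mathrm{poly}$. With probability one,

$$z_i(k)=X_0^T\Pi_i\,x(kh),\qquad W_i=X_0^TV_i, \tag{7}$$

where the orthonormal basis $V_i$ of $\mathcal T_i\cap\mathcal N_i^\perp$ is the same for all stations in $[i]$.

*Proof:* See Appendix C. ∎

Thus $W_i^Tz_i(k)=V_i^Tx(kh)$, and the held input is $-Kx(kh)$ for some $K\in\mathcal M$. Let $\Phi_s\in\mathfrak A$ be the transition matrix of the sensing phase. Then

$$\Psi=A_h-B_hK\in\mathfrak A,\qquad A_h:=e^{A(h-h^2)}\Phi_s,\qquad B_h:=\int_0^{h-h^2}\!e^{At}\,\mathrm dt\;B. \tag{8}$$

For $h\le1/\mathrm{poly}$, expanding the exponentials gives

$$\|A_h-I-hA\|+\|B_h-hB\|\le\mathrm{poly}\cdot h^2. \tag{9}$$

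*Lemma 4:* Let $h\le1/\mathrm{poly}$. Suppose that all stations of a class use the same $L$ and the same $\alpha\in[0,2\kappa]$, with $f_\alpha(L)\le4b$. Whatever gains the other stations use, all members compute the same value (5), and

$$|\bar f_\alpha(L)-f_\alpha(L)|\le\mathrm{poly}\cdot h+4b\,e^{-\tau/(8b)} .$$

Moreover, $e^{-\alpha h}V_i^T\Psi V_i$ has spectral radius at most $e^{-h/(16b)}$.

*Proof:* See Appendix D. ∎

The last lemma is a version of the state-feedback guarantee in [6] that tolerates biased evaluations.

*Lemma 5:* Let $b\ge1$, $\min f_0\le b/2$, and $\alpha_0=2\kappa$. There are $r,\eta,\zeta=1/\mathrm{poly}$ with the following property. If every query with $f_\alpha(L)\le4b$ is answered with error at most $\zeta$, then Steps 2–7 make only such queries and stop after at most $\mathrm{poly}$ of them. The output satisfies $f_0(L)\le b$ and $\|L\|\le\mathrm{poly}$.

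*Proof:* See Appendix E. ∎

### C. Proof of Theorem 1

Take $r,\eta,\zeta$ from Lemma 5, whose hypothesis holds by Lemma 2. Choose $\tau$ and the bound on $h$ so that the error in Lemma 4 is at most $\zeta$.

The members of a class start from the same $(\alpha,L)$. By induction, Lemmas 4 and 5 show that they make the same queries, receive the same answers, and are unaffected by the other classes. Hence each class stops after $\mathrm{poly}$ batches with $f_0(L)\le b$. Calibration uses $N+n^2m$ further simulations.

It remains to locate the eigenvalues of $\Psi$. Take a maximal chain of $\mathfrak A$-invariant subspaces of $\mathbb R^n$. Every eigenvalue of $\Psi$ is an eigenvalue of its action on one of the successive quotients $\mathcal S$. There are two cases.

*Case 1: some $B_jM_j$ with $M\in\mathcal M$ acts nontrivially on $\mathcal S$.* By the Jordan–Hölder theorem, the $\mathfrak A$-module $\mathcal S$ is isomorphic to a composition factor of $\mathcal N_j$, of $\mathcal T_j/\mathcal N_j$, or of $\mathbb R^n/\mathcal T_j$. The matrix $B_jM_j$ annihilates $\mathcal N_j$ and has range in $\mathcal T_j$, so only the second possibility can occur. Lemma 4 with $\alpha=0$ then bounds the moduli of these eigenvalues by $e^{-h/(16b)}$.

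*Case 2: every $BM$ with $M\in\mathcal M$ acts as zero on $\mathcal S$.* The sensing feedback has this form, so $\Psi$ acts on $\mathcal S$ as $e^{Ah}$ by (8). By Lemma 2, problem (6) has a trajectory with $\Phi(0)=I$ and $\int_0^\infty\|\Phi\|_F^2\,\mathrm dt\le b$. By variation of constants, $\Phi(t)$ acts on $\mathcal S$ as $e^{At}$. Thus, for each eigenvalue $\lambda$ of $A$ on $\mathcal S$,

$$\int_0^\infty|e^{\lambda t}|^2\,\mathrm dt\le\int_0^\infty\|\Phi(t)\|^2\,\mathrm dt\le b .$$

This gives $|e^{\lambda h}|\le e^{-h/(2b)}$.

Within period $k$, all plant and controller signals are fixed bounded linear functions of $x(kh)$. Exponential stability follows. ∎

### D. Proof of Theorem 2

The trajectories are affine in $G$, so $\tilde J$ is a nonnegative convex quadratic in $mN\bar k$ variables. Its values at $O((mN\bar k)^2)$ prescribed points determine it. Every station hears these values, computes the minimizer of least norm, and keeps its own rows. Since $G$ acts only for a finite time, exponential stability is preserved.

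*Step 1: transients of the learned feedback.* By (8) and (9), $\|\Psi-I\|\le\mathrm{poly}\cdot h$. In a Schur basis, $\Psi$ is therefore a diagonal matrix of norm at most $\rho:=e^{-h/(16b)}$ plus a strictly triangular matrix of norm at most $\mathrm{poly}\cdot h$. Products with $n$ or more strictly triangular factors vanish, so

$$\|\Psi^k\|\le\sum_{j<n}\binom kj\rho^{k-j}(\mathrm{poly}\cdot h)^j\le\mathrm{poly}^n\,e^{-kh/(32b)}. \tag{10}$$

Consequently, the cost $J_1$ of the controller from Theorem 1 is at most $\mathrm{poly}^n$. Its total cost from the columns of any matrix $\Phi$ is at most $J_1\|\Phi\|^2$.

*Step 2: a good choice of $G$.* If $(\Phi,M)$ is feasible for (6) from $I$ and $\Phi_0\in\mathfrak A$, then $(\Phi\Phi_0,M\Phi_0)$ is feasible from $\Phi_0$ by Lemma 1(i). Hence

$$J_c(\Phi_0)\le J_c(I)\|\Phi_0\|^2\le J^\star\|\Phi_0\|_F^2 .$$

The LQR problem (6) thus has a Riccati solution of norm at most $J^\star\le\kappa b$. Its optimal feedback $M=-\mathcal K(\Phi)$ is a linear map of norm at most $\mathrm{poly}$. The optimal closed-loop generator has norm at most $\mathrm{poly}$ as well, which gives $J_c(\Phi)\ge\|\Phi\|_F^2/\mathrm{poly}$.

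Starting from $\Phi_0=I$, define

$$M_k:=-\mathcal K(\Phi_k)\in\mathcal M,\qquad\Phi_{k+1}:=A_h\Phi_k+B_hM_k\in\mathfrak A,$$

and let $c_k:=\operatorname{tr}(\Phi_k^TQ\Phi_k+M_k^TRM_k)\ge\sigma\|\Phi_k\|_F^2$. Since $M_k+K\Phi_k\in\mathcal M$, (7) shows that the choice

$$G(k)=(M_k+K\Phi_k)X_0$$

produces the held input $M_kx(0)$ for $k<\bar k$ and the state $\Phi_kx(0)$ at time $kh$ for $k\le\bar k$.

The cost of period $k<\bar k$ is $hc_k$ up to an error of at most $\mathrm{poly}\cdot h^2\|\Phi_k\|_F^2$, which includes the sensing phase. By the Riccati equation and (9), the same is true of $J_c(\Phi_k)-J_c(\Phi_{k+1})$. For $h=\epsilon/\mathrm{poly}$, the first $\bar k$ periods therefore cost at most $(1+\epsilon/6)J_c(I)$, and

$$J_c(\Phi_k)\le e^{-kh/\mathrm{poly}}J_c(I).$$

The remaining cost is at most $J_1\|\Phi_{\bar k}\|^2$. This is below $\epsilon J_c(I)/6$ once $\bar kh\ge\mathrm{poly}\cdot\log(2/\epsilon)$. Thus

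$$\min_G\tilde J(G)\le(1+\epsilon/3)J_c(I).$$

*Step 3: truncation.* For arbitrary $G$, let $\Phi$ be the state response at time $\bar kh$. Period $\bar k$ alone contributes at least $\sigma h\|\Phi\|_F^2/2$ to $\tilde J(G)$. The cost after time $2\bar kh$ is at most $J_1\|\Psi^{\bar k}\|^2\|\Phi\|^2$. By (10), a choice of $\bar k$ of the stated size gives $J\le(1+\epsilon/3)\tilde J(G)$ for all $G$.

A minimizer of $\tilde J$ therefore satisfies

$$J^\star\le J\le(1+\epsilon)J_c(I)\le(1+\epsilon)J^\star .$$

Letting $\epsilon\to0$ proves that $J^\star=J_c(I)$. ∎

## V. A Trap for Time-Invariant Controllers

Consider three stations on a ring,

$$\dot x_i=x_i+u_i,\qquad y_i=x_{i+1}, \tag{11}$$

with indices modulo 3 and $Q=R=\Omega=I$. Under $u_i=-k_iy_i$, the characteristic polynomial is $(s-1)^3+k_1k_2k_3$. There are no fixed modes, so a time-invariant dynamic decentralized controller stabilizes the plant [13].

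Let $J_\alpha$ be (2) with the integrand weighted by $e^{-2\alpha t}$ and with the controller starting at rest.

*Proposition 1:* Let $\alpha>1$. Let $k_1(s),k_2(s),k_3(s)$ be real rational functions of any order, not all zero, with $|k_i(s)|\le(\alpha-1)/3$ on $\operatorname{Re}s\ge\alpha$. Then

$$J_\alpha(k)>J_\alpha(0)=\frac{3}{2(\alpha-1)} .$$

*Proof:* Let $g=1/(s-1)$, and let $D$ have entries $gk_i$ in positions $(i,i+1)$ and zeros elsewhere. On $\operatorname{Re}s\ge\alpha$ we have $\|D\|\le1/3$, so the damped loop is stable. Since $D^3=\mu I$ with $\mu=g^3k_1k_2k_3$, the transfer matrix from $x(0)$ to $x$ is

$$H=g\,\frac{I-D+D^2}{1+\mu}.$$

The matrices $I$, $D$, and $D^2$ have disjoint supports. With $t=|\mu|^{1/3}\le1/3$, the inequality of arithmetic and geometric means gives

$$\|H\|_F^2\ge3|g|^2\,\frac{1+t^2}{(1+t^3)^2}\ge3|g|^2 .$$

By Parseval's identity, the state cost is at least that of the zero controller. The control cost is strictly positive. ∎

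The zero controller is thus a strict local minimizer for every $\alpha>1$, and its cost diverges as $\alpha\downarrow1$. Started there, the discounted gradient method never moves the controller and cannot pass $\alpha=1$. Extra controller states do not help, and neither do steps along directions of negative curvature.

In contrast, all $\mathcal N_i$ are zero for (11). Theorem 1 stabilizes this plant, and Theorem 2 approaches $J^\star=3(1+\sqrt2)$.

## VI. Concluding Remarks

For noise-free continuous-time plants, discounted policy gradient stabilization extends to every information structure that admits a finite cost. The number of simulations remains polynomial in the optimal cost, and a convex search then reaches the global optimum.

The learned controllers are time-varying, and our results do not address constant sparse gains. Their gains can be very large, and the transient bound (10) is exponential in $n$. It remains open how the attainable performance and the number of simulations degrade under process and measurement noise.

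## Appendix A: Proof of Lemma 1

Two facts follow from the definitions.

(a) If $j\in\mathcal U_i$, then $\mathcal U_j\subseteq\mathcal U_i$, so $\mathcal N_i\subseteq\mathcal N_j$.

(b) If $j\notin\mathcal U_i$, then $C_lA^kB_j=0$ for all $l\in\mathcal U_i$ and $k\ge0$, so $\operatorname{range}B_j\subseteq\mathcal N_i$.

Together they show that every $B_jM_j$ with $M\in\mathcal M$ preserves $\mathcal N_i$.

Suppose that $j\in\mathcal U_i\setminus[i]$, so that $\mathcal N_i\subsetneq\mathcal N_j$. By (a), no $l\in[i]$ belongs to $\mathcal U_j$. By (b), $\operatorname{range}B_l\subseteq\mathcal N_j$ for all such $l$. Hence $\mathcal T_i\subseteq\mathcal N_j$ and $M_j\mathcal T_i=0$. Combined with (b), this yields

$$B_jM_j\mathcal T_i\subseteq\mathcal N_i\quad\text{for all }j\notin[i].$$

For $j\in[i]$, the range of $B_j$ lies in $\mathcal T_i$. Both subspaces are $A$-invariant, so (i) and (ii) follow.

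Let $\mathcal V$ be as in (iii), and suppose that $C_l\mathcal V=0$ and $j\to l$. If $C_j\mathcal V\ne0$, invariance under all $B_jK_jC_j$ forces $\operatorname{range}B_j\subseteq\mathcal V$. Then $C_lA^kB_j=0$ for all $k$, a contradiction. Induction along paths gives $C_j\mathcal V=0$ for all $j\in\mathcal U_i$, and $A$-invariance gives $\mathcal V\subseteq\mathcal N_i$.

## Appendix B: Proof of Lemma 2

Consider a controller with finite cost, and write $x_0=x(0)$. The outputs of the stations in $\mathcal U_i$ are unaffected by the other inputs and by the component of $x_0$ in $\mathcal N_i$. Their signals therefore solve the loop closed at $\mathcal U_i$ alone, started from $\Pi_ix_0$. By uniqueness, $u_i(t)$ is a function of $\Pi_ix_0$.

Set $\Phi(t):=\mathbb E[x(t)x_0^T]$ and $M(t):=\mathbb E[u(t)x_0^T]$. The component $(I-\Pi_i)x_0$ has zero mean and is independent of $\Pi_ix_0$, so $M(t)\in\mathcal M$. Also, $\dot\Phi=A\Phi+BM$ and $\Phi(0)=I$. Since $\mathbb E[xx^T]\succeq\Phi\Phi^T$ and $\mathbb E[uu^T]\succeq MM^T$, we obtain $J_c(I)\le J^\star$.

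Now take any trajectory of (6) from $I$. It stays in $\mathfrak A$. By Lemma 1, $\hat\Phi:=V_i^T\Phi V_i$ satisfies

$$\dot{\hat\Phi}=\hat A_i\hat\Phi+\hat B_iMV_i,\qquad\hat\Phi(0)=I .$$

The integral of $\|\hat\Phi\|_F^2+\|MV_i\|_F^2$ is at most $1/\sigma$ times the cost of $(\Phi,M)$. Constant state feedback is optimal for LQR, so $\min f_0\le J_c(I)/\sigma$.

## Appendix C: Proof of Lemma 3

Let $\mathcal F$ be the set of matrices $A-\sum_jB_jK_jC_j$ whose gains have entries in $[-1,1]$. Take $h$ small enough that $\delta\|S\|\le1/2$ for all $S\in\mathcal F$. The logarithmic series then shows that $S$ and $e^{\delta S}$ have the same invariant subspaces.

We first prove that $\ker\mathcal O_i=\mathcal N_i$ almost surely. The inclusion $\supseteq$ follows from Lemma 1(i). Let $\mathcal W_l$ be the space of states whose first $l$ samples vanish for all choices of gains. Then $\mathcal W_0=\mathbb R^n$ and

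$$\mathcal W_{l+1}=\{x\in\ker C_i:\ e^{\delta S}x\in\mathcal W_l\text{ for all }S\in\mathcal F\}.$$

This decreasing sequence is constant from $l=n$ on. Thus $\mathcal W_n$ is invariant under $\mathcal F$, and Lemma 1(iii) gives $\mathcal W_n\subseteq\mathcal N_i$. For any fixed $x\notin\mathcal N_i$, one of the first $n$ samples is therefore a nonzero analytic function of the gains. It is nonzero almost surely.

Split the segments into $n$ groups of $n$, and condition on the groups already completed. If the kernel of their samples is larger than $\mathcal N_i$, pick a vector in it outside $\mathcal N_i$. Its image at the start of the next group is also outside $\mathcal N_i$, because the transition matrices are invertible and preserve $\mathcal N_i$. That group almost surely lowers the dimension of the kernel. After $n$ groups, the kernel is $\mathcal N_i$.

The row space of $Y_i$ is thus $X_0^T\mathcal N_i^\perp$. Since $X_0X_0^T=I$, we have $Y_i^+Y_i=X_0^T\Pi_iX_0$ and $\mathcal O_i=Y_iX_0^T$. Hence $Y_i^+\mathcal O_i=X_0^T\Pi_i$ and $d_i=n-\dim\mathcal N_i$.

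Probing through a column $\beta$ of $B$ reaches the states $\int_0^{l\delta}e^{At}\beta\,\mathrm dt$ for $l\le n$. Their successive differences are

$$e^{(l-1)\delta A}\int_0^\delta e^{At}\,\mathrm dt\;\beta .$$

The integral is an invertible polynomial in $A$, so these vectors span the smallest $A$-invariant subspace containing $\beta$.

If $d_j=d_i$ but $j\notin[i]$, then $j\notin\mathcal U_i$ by fact (a) of Appendix A. By fact (b), the probes of $j$ stay in $\mathcal N_i$. The vectors kept by station $i$ therefore span $X_0^T\Pi_i\mathcal T_i$. All members of $[i]$ keep the same vectors, so they obtain the same $W_i$. Setting $V_i:=X_0W_i$ completes the proof.

## Appendix D: Proof of Lemma 4

We have $\|P\|\le4b$, and (3) gives

$$\|L\|^2\le2\|P\|\|F\|\le8b\kappa(3+\|L\|). \tag{12}$$

Thus $\|L\|$ and $\|F\|$ are at most $\mathrm{poly}$.

Let $\hat\Psi:=V_i^T\Psi V_i$. By (7) and Lemma 1,

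$$\Xi_i(k)=V_i^T\Psi^kV_i=\hat\Psi^k,\qquad\hat\Psi=V_i^TA_hV_i-\int_0^{h-h^2}\!e^{\hat At}\,\mathrm dt\;\hat BL .$$

These matrices are common to the class and do not involve the learned gains of other stations.

By (9) and the expansion of the integral, $T:=e^{-\alpha h}\hat\Psi$ satisfies $\|T-I-hF\|\le\mathrm{poly}\cdot h^2$. With $Q_L:=I+L^TL\succeq I$, equation (3) yields

$$(1-\theta)hQ_L\preceq P-T^TPT\preceq(1+\theta)hQ_L, \tag{13}$$

where $\theta=\mathrm{poly}\cdot h\le1/2$. In particular, $T^TPT\preceq(1-h/(8b))P$, which proves the bound on the spectral radius.

Multiply (13) by $(T^k)^T$ on the left and $T^k$ on the right, take traces, and sum over $k<k_1:=\lceil\tau/h\rceil$. This gives

$$(1-\theta)\bar f_\alpha\le f_\alpha-\operatorname{tr}\big((T^{k_1})^TPT^{k_1}\big)\le(1+\theta)\bar f_\alpha .$$

The subtracted trace is at most $4be^{-\tau/(8b)}$, and $\bar f_\alpha\le8b$. The error bound follows.

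## Appendix E: Proof of Lemma 5

The estimates below are standard [2], [6], [22]. We include them to track polynomial dependence. By (12), $\|L\|$ and $\|F\|$ are at most $\mathrm{poly}$ whenever $f_\alpha(L)\le4b$.

*Discount updates.* Initially, $f_{2\kappa}(0)\le n/(2\kappa)\le b$. If $f_\alpha(L)\le b$ and $0\le a\le1/(4b)$, then $2aP\preceq Q_L/2$, so

$$(F+aI)^TP+P(F+aI)+Q_L/2\preceq0 .$$

Hence $f_{\alpha-a}(L)\le2b$.

*Smoothness.* Suppose that $f_\alpha(L)\le2b$. There is $r_0=1/\mathrm{poly}\le1$ such that every $L'$ with $\|L'-L\|_F\le r_0$ satisfies $F'^TP+PF'+Q_{L'}/2\preceq0$. Hence $f_\alpha(L')\le4b$.

On this larger sublevel set, the solution of $F^TZ+ZF+S=0$ with symmetric $S$ obeys $\|Z\|\le4b\|S\|$. Differentiating (3) twice therefore bounds the gradient and Hessian of $f_\alpha$ by some $\ell=\mathrm{poly}$.

*Gradient lower bound.* Let $FX+XF^T+I=0$ and $E:=L-\hat B^TP$. Then $\nabla f_\alpha=2EX$ and $X\succeq I/(2\|F\|)$. Let $L^\star=L+\Delta$ minimize $f_\alpha$, with corresponding matrix $X^\star$. Since $\operatorname{tr}X^\star\le f_\alpha(L^\star)\le b/2$,

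$$f_\alpha(L)-f_\alpha(L^\star)=-\operatorname{tr}\big(X^\star(2\Delta^TE+\Delta^T\Delta)\big)\le\tfrac b2\|E\|_F^2 .$$

If $3b/4\le f_\alpha(L)\le2b$, then $\|E\|_F^2\ge1/2$, and so $\|\nabla f_\alpha\|_F\ge\gamma$ for some $\gamma=1/\mathrm{poly}$.

*Descent.* For $r\le r_0$, central differences satisfy $\|g-\nabla f_\alpha\|_F\le\kappa(\ell r+\zeta/r)$. Choose $r$, and then $\zeta\le b/8$, to make this at most $\gamma/2$. Set $\eta:=r_0/(5\ell)$.

Whenever Step 6 is executed, $f_\alpha(L)\ge3b/4$. The step has length at most $r_0$ and lowers the cost by at least

$$\eta\big(\tfrac12-\tfrac98\ell\eta\big)\|\nabla f_\alpha\|_F^2\ge\eta\gamma^2/4 .$$

Each inner loop thus ends within $1+5b/(\eta\gamma^2)$ steps, with $f_\alpha(L)\le b$. There are at most $\lceil8\kappa b\rceil$ such loops.

## References

[1] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. Int. Conf. Mach. Learn.*, 2018.

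[2] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear–quadratic regulator problem," *IEEE Trans. Autom. Control*, vol. 67, no. 5, 2022.

[3] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[4] F. Zhao, X. Fu, and K. You, "Learning stabilizing controllers of linear systems via discount policy gradient," 2021, *arXiv:2112.09294*.

[5] H. Feng and J. Lavaei, "Escaping locally optimal decentralized control polices via damping," in *Proc. Amer. Control Conf.*, 2020.

[6] I. K. Ozaslan, H. Mohammadi, and M. R. Jovanović, "Computing stabilizing feedback gains via a model-free policy gradient method," *IEEE Control Syst. Lett.*, doi:10.1109/LCSYS.2022.3188180.

[7] J. Löfberg, "Static output-feedback stabilization is NP-hard," 2026, *arXiv:2609.16886*.

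[8] Z. Liu, "Computational complexity of static output feedback stabilization," 2026, *arXiv:2610.00390*.

[9] A. Zhang, M. Chi, X. Wang, and L. Ye, "Model-free output feedback stabilization via policy gradient methods," 2026, *arXiv:2601.19284*.

[10] L. Furieri, Y. Zheng, and M. Kamgarpour, "Learning the globally optimal distributed LQ regulator," in *Proc. Learn. Dyn. Control*, 2020.

[11] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, no. 2, 2006.

[12] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, no. 2, 1985.

[13] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, no. 5, 1973.

[14] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, no. 2, 1974.

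[15] H. Kobayashi, H. Hanafusa, and T. Yoshikawa, "Controllability under decentralized information structure," *IEEE Trans. Autom. Control*, vol. 23, no. 2, 1978.

[16] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, no. 5, 1981.

[17] Z. Gong and M. Aldeen, "Stabilization of decentralized control systems," *J. Math. Syst. Estim. Control*, vol. 7, no. 1, 1997.

[18] T. Hagiwara and M. Araki, "Design of a stable state feedback controller based on the multirate sampling of the plant output," *IEEE Trans. Autom. Control*, vol. 33, no. 9, 1988.

[19] D. E. Miller and E. J. Davison, "Near optimal LQR performance in the decentralized setting," *IEEE Trans. Autom. Control*, vol. 59, no. 2, 2014.

[20] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, no. 1, 1972.

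[21] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[22] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," *SIAM J. Control Optim.*, vol. 59, no. 5, 2021.
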